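Claude

*Autonomous unpublished manuscript*

*"two different sources can have the same optimal quantizers and the same optimal distortion at every rate . . ."*

# Optimal Vector Quantizers Do Not Determine the Source

## Abstract

Suppose that, for every number of levels, we are given all the optimal mean-square quantizers of a source and their distortion. Can the source be recovered? Does convergence of these data force a sequence of sources to converge? It is shown that both answers are negative in every dimension $k\ge 2$. There are families of finitely supported distributions, with any prescribed number of free parameters, whose members share all of these data. For a finitely supported source on the line, both answers are affirmative. Thus, for finitely supported limits, Abaya's convergence theorem for optimal quantizers has a converse in dimension one and in no other dimension.

## I. Introduction

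A quantizer is usually designed for an estimate of the source distribution. The designer therefore needs to know how good the estimate must be. Abaya [1] showed that weak convergence of the estimates, together with uniform integrability of the squared amplitude, is enough. Under these conditions the optimal distortions converge, and limits of optimal quantizers are optimal. Vector versions were given by Abaya and Wise [2] and by Pollard [9].

For a fixed number of levels these conditions are not necessary. The best one-level quantizer and its distortion, for example, depend only on the mean and the variance. But Abaya's conclusion holds for all numbers of levels at once, and one might expect that this is possible only if the estimates converge to the true source.

Two earlier results support this expectation. The first is the point density theorem of Bucklew [4], in the form given by Graf and Luschgy [6, Theorem 7.5]. If a source on $R^k$ has a density $f$ and a finite moment of order greater than 2, then the levels of its optimal quantizers are asymptotically distributed with density proportional to $f^{k/(k+2)}$. Two such sources with the same optimal quantizers must therefore coincide. The second result, which is the closest to ours, is due to Liu and Pagès [7]. They proved that any source with a finite second moment is determined by the distortions of all two-level quantizers, optimal or not. They also proved that convergence of those distortions characterizes convergence of sources in the quadratic Wasserstein distance.

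In this paper we show that the expectation is false. Already in the plane, two different sources can have the same optimal quantizers and the same optimal distortion at every rate. We know of no earlier example of this kind. We also show that the dimension cannot be lowered for sources with finite support.

The difficulty lies in the centroid condition. Whenever an optimal cell consists of two points, its level reveals the ratio of their probabilities. Our construction forces several merges to occur simultaneously, so that the cells which would reveal certain probabilities are never optimal. The general idea of encoding logical constraints in a planar point set is familiar from hardness proofs, such as that of Mahajan, Nimbhorkar and Varadarajan [8].

Section II fixes the notation, and Section III states the questions. They are answered in Section IV by four propositions and two theorems. Section V gives two consequences for quantizer design.

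## II. Optimal Quantizers

All distributions below are on $R^k$ and have finite second moments. We use nearest neighbor assignment, so an $N$-level quantizer $Q$ is identified with its set of levels $\{y_1,\dots,y_N\}$. Its distortion is

$$D(Q,F)=\int \min_i |x-y_i|^2\,dF(x).$$

The least distortion with $N$ levels is written $D_N(F)$, and a quantizer attaining it is called optimal.

Let $W(F,G)$ be the quadratic Wasserstein distance, the least value of $(E|X-Y|^2)^{1/2}$ over pairs with $X\sim F$ and $Y\sim G$. Then $W(F_n,F)\to0$ if and only if $F_n\to F$ weakly and $|x|^2$ is uniformly integrable with respect to $\{F_n\}$ [10, Definition 6.8 and Theorem 6.9]. If $Q$ and $Q'$ have levels $y_i$ and $y_i'$, the triangle inequality gives

$$\left|D(Q,F)^{1/2}-D(Q',G)^{1/2}\right|\le W(F,G)+\max_i|y_i-y_i'|. \tag{2.1}$$

We will work mostly with finite sets of points carrying positive weights $w(x)$, which need not sum to one. A nonempty subset $C$, called a cell, has weight $w(C)$, centroid $y_C$ and cost $c(C)=\sum_{x\in C}w(x)|x-y_C|^2$. For any point $y$,

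$$c(C)=\sum_{x\in C}w(x)|x-y|^2-\frac{1}{w(C)}\Big|\sum_{x\in C}w(x)(x-y)\Big|^2. \tag{2.2}$$

The cost $c(P)$ of a partition $P$ is the sum of the costs of its cells, and its size $|P|$ is the number of cells. A partition is *optimal* if it has the least cost among partitions of its size.

Suppose that $F$ has $M$ support points. Separating from a cell a point other than its centroid lowers the cost, so the least cost is strictly decreasing in the size. It follows from this and (2.2) that, for $N\le M$, the optimal $N$-level quantizers are exactly the centroid sets of the optimal partitions of size $N$, and $D_N(F)$ is their cost. For $N\ge M$ the optimal quantizers are those which contain the support.

For $\lambda>0$, call a partition *$\lambda$-optimal* if it minimizes

$$J(P)=c(P)+\lambda|P|$$

over partitions of all sizes. This is the multiplier method of Everett [5]. Every $\lambda$-optimal partition is optimal, but the converse can fail. In an optimal partition each point is at least as near to its own centroid as to any other, since otherwise moving it would lower the cost.

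## III. Statement of the Problem

In this notation, the theorem of [1] and its vector versions say the following. If $W(F_n,F)\to0$, then for every $N$ we have $D_N(F_n)\to D_N(F)$, and every limit of optimal $N$-level quantizers for the $F_n$ is optimal for $F$.

**Definition.** Two distributions $F$ and $G$ are *twins* if, for every $N\ge1$, they have the same set of optimal $N$-level quantizers and $D_N(F)=D_N(G)$.

We consider two questions.

(Q1) Must twins be equal?

(Q2) Suppose that, for every $N$, optimal quantizers for $F_n$ converge to an optimal quantizer for $F$, and $D_N(F_n)\to D_N(F)$. Must $F_n$ converge to $F$?

If $F$ has a twin $G\ne F$, the constant sequence $F_n=G$ gives a negative answer to (Q2) as well.

## IV. Development

We begin with a criterion for a change of weights to go undetected.

**Proposition 1.** Let $F$ have finite support and weights $w$. Let $V$ be a linear space of real functions on the support, each with sum zero. Suppose that every optimal partition $P$, of every size, satisfies

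$$\sum_{x\in C}\nu(x)(x-y_C)=0\quad(C\in P),\qquad \sum_{C\in P}\sum_{x\in C}\nu(x)|x-y_C|^2=0 \tag{4.1}$$

for all $\nu\in V$. Then, for all sufficiently small $\nu\in V$, the weights $w+\nu$ define a twin of $F$ with the same support.

**Proof.** For small $\nu$ the new weights are positive and sum to one. By the first condition, the centroids of each optimal partition are unchanged. By the second, so is its cost. The other partitions are finite in number and their costs are continuous in the weights, so they remain strictly worse. QED

We now describe the basic configuration, called the *core*. It consists of 24 points in the plane, with weights depending on a small number $\delta>0$. The index $t$ runs over $\{-6,-2,2,6\}$, and

$$R_t=250+(t^2-1)/1000.$$

| Kind | Points | Weight |
|---|---|---|
| Anchors | $a_1=(-4,0)$, $a_2=(4,0)$, $a_3=(11,0)$, $a_4=(0,502)$, $a_5=(10,500.5)$, $a_6=(10,-500.5)$ | $\delta^{\,i-8}$ for $a_i$ |
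| Switches | $m_t=(t,0)$, $z=(0,500)$, $v=(10,0)$, $u^\pm=(10,\pm499.5)$ | $1$ |
| Probes | $q_t^\pm=(t,\pm R_t)$ | $\delta$ |
| Probes | $p^\pm=(10,\pm249.75)$ | $1000\,\delta$ |

The anchors are heavy enough to hold levels in place. A switch may either take a level of its own or join an anchor. The probes will couple these choices. Direct calculation gives the following facts.

(F1) Each switch $s$ has a unique nearest anchor, at squared distance $\sigma(s)$. We have $\sigma=4$ for the $m_t$ and $z$, and $\sigma=1$ for $u^\pm$ and $v$. The switches whose nearest anchor is $a_1$ are $m_{-6},m_{-2}$, and those whose nearest anchor is $a_2$ are $m_2,m_6$. Any two switches are at distance at least 4.

(F2) The squared distance from $q_t^\pm$ to an anchor or switch, less $R_t^2$, is

- $-g_t$ for the switch $u^\pm$ of the same sign, where $g_t=148.75+20t-(t^2-1)/1000$;
- $0$ for $m_t$;
- $1$ for $z$, in the case of $q_t^+$;
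- $4$ for the anchor nearest to $m_t$;
- at least $16$ in all other cases.

Each $g_t$ is positive, and $g=\sum_t g_t=594.924<1000$.

(F3) The squared distance from $p^\pm$ to an anchor or switch, less $249.75^2$, is $0$ for $v$ and for the switch $u^\pm$ of the same sign. It is $1$ for $a_3$, and at least $16$ in all other cases.

Write $[x]$ for a unit mass at $x$. The change of weights will be a multiple of

$$\nu=\big([m_{-6}]-2[a_1]+[m_{-2}]\big)-\big([m_2]-2[a_2]+[m_6]\big). \tag{4.2}$$

The two groups of points in (4.2) are called the *triples*. Consider two types of partition.

*Type I.* The anchors $a_1$ and $a_2$ are alone in their cells, and the cell of each $m_t$ is $\{m_t\}$ or $\{m_t,q_t^+,q_t^-\}$.

*Type II.* Neither triple is divided between cells.

Both types satisfy (4.1). In Type I, each of the six points in (4.2) is the centroid of its cell. For Type II, observe that each bracket in (4.2) has total mass 0, first moment 0, and second moment 8 about any point. The two second moments cancel. These remarks remain valid when the core is part of a larger weighted set.

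**Proposition 2.** There is a $\delta>0$ such that, for every $\lambda>0$, every $\lambda$-optimal partition of the core is of Type I or Type II.

**Proof.** Suppose not. There are finitely many partitions. Hence some fixed partition $P$, of neither type, is $\lambda_n$-optimal for $\delta=\delta_n$ along a sequence $\delta_n\to0$. Passing to a subsequence, assume that $\lambda_n\to\lambda\in[0,\infty]$.

*Step 1. The case $\lambda=\infty$.* Merging a cell which has no anchor into another cell raises the cost by a bounded amount and saves $\lambda_n$. So every cell of $P$ contains an anchor. The centroid of each cell tends to its heaviest anchor, which we call active. By the nearest neighbor condition, every point lies in the cell of a nearest active anchor.

The anchor $a_1$ is active, so its cell contains the first triple. If $a_2$ is active, its cell contains the second triple. If not, $a_2$ lies in the cell of $a_1$, the only heavier anchor. Then $a_3$ is not active, because it is nearer to $a_2$ than $a_1$ is. Consequently $a_1$ is the unique nearest active anchor to each point of the second triple. In both cases $P$ is of Type II, a contradiction.

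*Step 2. The form of $P$ when $\lambda<\infty$.* The partition into single points has $J=24\lambda_n$, which is bounded. The cost of a cell with two anchors tends to infinity. So the six anchors lie in different cells of $P$.

For any partition with this property, $J-6\lambda_n$ has a limit. A switch in the cell of an anchor contributes its squared distance to that anchor. A cell without an anchor contributes $\lambda$ plus the cost of the switches in it, if any. If there are $r\ge2$ of these, then by (F1) the contribution is

$$\lambda+\frac1r\sum_{i<j}|s_i-s_j|^2\ \ge\ \lambda+8(r-1)\ >\ \sum_{i=1}^r\min(\lambda,\sigma(s_i)).$$

The least possible limit is therefore $\sum_s\min(\lambda,\sigma(s))$, summed over all switches, and $P$ must attain it.

It follows that each switch is in one of two states. Either it is *closed*, meaning that it lies in the cell of its nearest anchor, or it is *open*, meaning that any other points of its cell are probes. It is open if $\lambda<\sigma(s)$ and closed if $\lambda>\sigma(s)$. A cell consisting only of probes can occur only if $\lambda=0$.

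Call the anchors and the open switches *sites*. The centroid of the cell of a site tends to that site. Hence a probe can lie in the cell of a site only if that site is a nearest one to it.

*Step 3. The four switches $m_t$ are in the same state, and so are $u^+$ and $u^-$.* By Step 2, the first assertion needs proof only for $\lambda=4$, and the second only for $\lambda=1$.

Given any set $A$ of switches, form a partition by opening those in $A$, closing the others, and putting each probe with a nearest site. Since $\lambda>0$, our partition $P$ has this form. For any such partition,

$$J=(6+|A|)\lambda_n+\sum_{s\notin A}\sigma(s)+\delta_nT(A)+O(\delta_n^2). \tag{4.3}$$

Here $\delta_nT(A)$ is the weighted sum of the squared distances from the probes to their nearest sites. To obtain (4.3), apply (2.2) to each cell with $y$ equal to its site. For an anchor, the last term of (2.2) has a bounded numerator and a denominator of at least $\delta_n^{-2}$. For an open switch, the numerator is $O(\delta_n^2)$ and the denominator is at least 1.

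Let $\lambda=4$, so that $u^\pm$ and $v$ are closed. Let $j$ be the number of open $m_t$. Put $e=1$ if $z$ is open and $e=0$ otherwise, and let $r=j+e$. By (F2) and (F3), apart from terms independent of $(j,e)$,

$$J=r(\lambda_n-4)-\delta_nB+O(\delta_n^2),\qquad B=8j+3e(4-j).$$

The state $(j,e)=(0,1)$ has $r=1$ and $B=12$. The state $(4,0)$ has $r=4$ and $B=32$.

Suppose that $P$ has $1\le j\le3$, and hence $1\le r\le4$. Average the two states above with weights $(4-r)/3$ and $(r-1)/3$. The average number of open switches is $r$, and the average of $B$ is $(20r+16)/3$. For $P$ itself, either $e=0$, $r\le3$ and $B=8r$, or $e=1$, $r\ge2$ and $B=5r+7$. In both cases $B$ falls short of the average by at least $4/3$. For large $n$, one of the two states therefore has a smaller $J$ than $P$, which is impossible.

Now let $\lambda=1$, so that $z$ and all the $m_t$ are open. Let $r$ be the number of open switches among $u^+,u^-,v$. Apart from a constant, $J=r(\lambda_n-1)-\delta_nB+O(\delta_n^2)$, where (F2) and (F3) give these values.

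| Open among $u^+,u^-,v$ | $r$ | $B$ |
|---|---|---|
| one of $u^\pm$ only | 1 | $1000+g$ |
| $v$ only | 1 | $2000$ |
| one of $u^\pm$, and $v$ | 2 | $2000+g$ |
| $u^+$ and $u^-$ only | 2 | $2000+2g$ |

Since $0<g<1000$, the second row beats the first and the fourth beats the third. So $u^+$ and $u^-$ are in the same state.

*Step 4. Conclusion.* If the $m_t$ are all closed, $P$ is of Type II. Suppose that they are all open. By (F1), no switch lies with $a_1$ or $a_2$. By (F3), neither $p^+$ nor $p^-$ lies with a point of a triple.

If $u^+$ and $u^-$ are open, (F2) shows that no $q_t^\pm$ lies with a point of a triple either. If they are closed, then $\lambda\ge1$, so every probe lies with a site. By (F2), both $q_t^+$ and $q_t^-$ then lie with $m_t$. In either case $P$ is of Type I. This contradicts the choice of $P$. QED

Fix such a $\delta$ from now on. Proposition 2 does not yet cover all optimal partitions, because the size of a $\lambda$-optimal partition can skip values as $\lambda$ varies. We will supply the missing sizes with distant pairs of points. The next proposition allows the pieces to be assembled.

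**Proposition 3.** Let $S_1,\dots,S_K$ be finite weighted sets, and let $b_1,\dots,b_K$ be distinct points. Form the union of the clusters $b_i+\rho S_i$, keeping the weights. If $\rho>0$ is small enough, then in every optimal partition of size $N\ge K$ no cell meets two clusters, and in every optimal partition of size $N\le K$ no cluster is divided.

**Proof.** Regard the points as labelled, so that costs are also defined at $\rho=0$. By continuity, a partition which is optimal for small enough $\rho$ is optimal at $\rho=0$. It suffices to treat that case.

For $N\ge K$ the least cost is zero, so no cell meets two clusters.

Let $N\le K$. Suppose that two points at the same place $b$ lie in different cells $C_1,C_2$, with centroids satisfying $|b-y_1|\ge|b-y_2|$. If $y_1\ne b$, move the first point to $C_2$. This does not empty $C_1$. With the levels held fixed, the cost does not increase. It decreases strictly if $y_2=b$, and otherwise it decreases strictly when $C_2$ is recentered.

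If $y_1=b$, then $y_2=b$, and the two cells can be merged at no cost. The resulting partition has fewer than $K$ cells, so its cost is positive and can be lowered by dividing a cell. Both cases contradict optimality. QED

We can now answer (Q1) and (Q2) for vector quantizers.

**Theorem 1.** Let $k\ge2$, $d\ge1$ and $\eta>0$, and let $H$ be any distribution on $R^k$ with a finite second moment. There is a $d$-dimensional convex set of distributions, all with the same finite support and all within $W$-distance $\eta$ of $H$, any two of which are twins. In particular, (Q1) and (Q2) have negative answers in $R^k$.

**Proof.** Finitely supported distributions are dense for $W$, so assume that $H$ has finite support. Regard the plane as a subspace of $R^k$.

Let $\Lambda$ be the set of $\lambda>0$ for which the core has $\lambda$-optimal partitions of two different sizes. These are the corners of the piecewise linear function $\lambda\mapsto\min_P J(P)$, so $\Lambda$ is finite and nonempty. Take the following clusters:

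- $d$ copies of the core;
- for each $\lambda\in\Lambda$, 24 copies of a pair of unit weights at distance $\sqrt{2\lambda}$, so that an undivided pair costs $\lambda$;
- each atom of $H$, as a one-point cluster at its own location.

Multiply the weights of the cores and pairs by one common factor so that they total $\alpha$, and multiply the weights of $H$ by $1-\alpha$. Assemble the clusters as in Proposition 3, with fixed distinct points $b_i$. Call the resulting distribution $F$. Let it have $K$ clusters and $M$ points. Choosing first $\alpha$ and then $\rho$ small, we have $W(F,H)<\eta$ together with the conclusion of Proposition 3.

We claim that every optimal partition for $F$ is of Type I or Type II on each core. If its size $N$ is at most $K$, no cluster is divided, and it is of Type II.

For $K\le N\le M$ we need only consider *separated* partitions, those in which no cell meets two clusters. Up to a common scale factor, which we omit, the cost of a separated partition is the sum of its costs on the unscaled clusters. It therefore minimizes $J$ among separated partitions if and only if it is $\lambda$-optimal on every cluster.

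For $\lambda\in\Lambda$, the sizes of these minimizers fill an interval of integers. Indeed, changing the cores one at a time from their smallest to their largest $\lambda$-optimal size changes the total by at most 23 at each step. The 24 pairs of cost $\lambda$ may be divided or not at will, and so fill the gaps.

On each component of $(0,\infty)\setminus\Lambda$ the minimizers have a single size. By continuity, that size belongs to the interval of each adjacent member of $\Lambda$. It equals $M$ for small $\lambda$ and $K$ for large $\lambda$. The intervals therefore cover all integers from $K$ to $M$.

Given $N$ in this range, choose $\lambda$ with a minimizer of size $N$. Any optimal partition of size $N$ is separated and costs no more than this minimizer, so it is a minimizer too. Its restriction to each core is then $\lambda$-optimal. Proposition 2 proves the claim.

Let $V$ be spanned by the $d$ copies of (4.2). They have disjoint supports, so $V$ has dimension $d$. By the claim, (4.1) holds for every optimal partition and every element of $V$. Proposition 1, applied to a small ball in $V$, gives the required family. QED

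The construction makes three cells merge in a single step. The next proposition shows that this cannot happen on the line. Its proof uses the quadrangle inequality for scalar quantization (see Wu [11]) and the exchange argument of Aggarwal, Schieber and Tokuyama [3]. We include the details because a strict inequality is needed.

**Proposition 4.** Let $P$ and $P'$ be optimal partitions, of sizes $N$ and $N+1$, of a finite weighted set on the line. Then each cell of $P$ meets at most two cells of $P'$.

**Proof.** Number the points $1,\dots,M$ from left to right. By the nearest neighbor condition, optimal cells are runs of consecutive points, which we write as $(i,j]$.

For three consecutive nonempty runs $A,B,C$,

$$c(A\cup B)+c(B\cup C)<c(A\cup B\cup C)+c(B). \tag{4.4}$$

To see this, let $y$ be the centroid of $A\cup B\cup C$. By symmetry assume that $y\le y_B$. Use the level $y$ for $A\cup B$ and the level $y_B$ for $B\cup C$. Each point of $C$ is at least as near to $y_B$ as to $y$, so the total is at most the right side of (4.4). Recentering $B\cup C$ lowers it strictly.

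Now suppose that a cell $(i,j]$ of one partition into runs contains a cell $(i',j']$ of another. Form two new partitions. One follows the first partition up to $i$, has the cell $(i,j']$, and then follows the second. The other follows the second up to $i'$, has the cell $(i',j]$, and then follows the first. This exchange preserves the sum of the sizes. It preserves the total cost if $i=i'$ or $j=j'$, and otherwise lowers it strictly by (4.4).

Write $D_n$ for the least cost with $n$ cells. For $2\le n\le M-1$, take optimal partitions with endpoints $0=i_0<\dots<i_{n-1}=M$ and $0=j_0<\dots<j_{n+1}=M$. Let $l$ be the largest index in $\{0,\dots,n-2\}$ with $i_l\le j_{l+1}$. Then $(i_l,i_{l+1}]$ contains $(j_{l+1},j_{l+2}]$, and the exchange gives two partitions of size $n$. Thus $2D_n\le D_{n-1}+D_{n+1}$.

Finally, if a cell of $P$ met three cells of $P'$, it would contain one of them strictly on both sides. The exchange would give $D_a+D_b<D_N+D_{N+1}$ for some $a,b$ with $a+b=2N+1$. This contradicts the convexity just proved. QED

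**Theorem 2.** Let $F$ be a distribution on the line with exactly $M$ support points, and let $\{F_n\}$ be distributions on the line with finite second moments. Suppose that $D_M(F_n)\to0$. Suppose also that, for each $N\le M$, there are optimal $N$-level quantizers for the $F_n$ whose levels converge to those of an optimal $N$-level quantizer $Q^N$ for $F$. Then $F_n\to F$ weakly, and $x^2$ is uniformly integrable with respect to $\{F_n\}$. In particular, $F$ has no twin other than itself.

**Proof.** The levels of $Q^M$ are the support points of $F$. Quantize $F_n$ with its given $M$-level quantizer, and move each level to its limit. This produces a distribution $G_n$ on the support of $F$ with $W(F_n,G_n)\to0$. The distributions on this finite set form a compact family. It is therefore enough to show that any subsequential limit $G$ of $\{G_n\}$ equals $F$.

By (2.1), each $Q^N$ is optimal for $G$. Let $w$ be the weights of $F$, and write those of $G$ as $h(x)w(x)$, with $h\ge0$. Let $P_N$ be an optimal partition for $F$ whose centroid set is $Q^N$. Optimality of $Q^N$ for both distributions gives

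$$\sum_{x\in C}w(x)(x-y_C)=\sum_{x\in C}h(x)w(x)(x-y_C)=0\qquad(C\in P_N). \tag{4.5}$$

We show by downward induction that $h$ is constant on each cell of $P_N$. This is clear for $N=M$. Assume it for $N+1$, and let $C\in P_N$. If $C$ lies in one cell of $P_{N+1}$, there is nothing to prove.

Otherwise, by Proposition 4, $C$ consists of a left part and a right part, on which $h$ takes constant values $h_L$ and $h_R$. Let $\beta>0$ be the sum of $w(x)(x-y_C)$ over the right part. By (4.5), the sum over the left part is $-\beta$, and $(h_R-h_L)\beta=0$. Hence $h_L=h_R$.

At $N=1$ we find that $h$ is constant, so $G=F$. Thus $W(F_n,F)\to0$. The last assertion follows by taking every $F_n$ to be a given twin of $F$. QED

## V. Applications

The first application concerns design from sampled data. Let $F$ and $G$ be distinct twins from Theorem 1. Suppose that $F$ is to be quantized, but that independent training samples are drawn by mistake from $G$. Their empirical distributions $\hat G_n$ satisfy $W(\hat G_n,G)\to0$ with probability 1.

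By the theorem quoted in Section III, the following then holds simultaneously for all $N$. Every limit of optimal quantizers for $\hat G_n$ is optimal for $F$, and the training distortion $D_N(\hat G_n)$ converges to $D_N(F)$. The design procedure is thus strongly consistent, in this sense, at every rate, although the distribution estimate behind it is inconsistent. The same pair shows that the distortion function in the theorem of Liu and Pagès cannot be replaced by its minimum values and minimizers, even if all $N$ are used.

As a second application, the proof of Theorem 2 recovers a scalar source with $M$ support points from one optimal quantizer of each size $N\le M$. The largest quantizer lists the support, and nearest neighbor assignment gives the partitions $P_N$. Suppose that the relative probabilities are known within each cell of $P_{N+1}$. A cell $C$ of $P_N$ either lies in one of these cells or has two parts, whose centroids $y_L<y_R$ are then known. In the latter case the probabilities of the left and right parts are in the ratio

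$$(y_R-y_C):(y_C-y_L).$$

After $M-1$ steps the whole distribution is known. No distortion values are needed.

## VI. Conclusion

We have examined whether the conclusion of Abaya's convergence theorem, taken for all numbers of levels, implies its hypothesis. For mean-square distortion and finitely supported limits, it does on the line and fails in every higher dimension. In dimension two and above, the sources which are not determined by their optimal quantizers and distortions are dense, and the undetermined part can have any finite number of parameters.

Two questions are left open. The twins constructed here are close to one another, and we have not determined how far apart twins can be. We also do not know whether a scalar source with infinite support can have a twin other than itself.

## References

1. Efren F. Abaya, "Statistical analysis of a quantizer design algorithm," College of Engineering, University of the Philippines.

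2. Efren F. Abaya and Gary L. Wise, "Convergence of vector quantizers with applications to optimal quantization," *SIAM J. Appl. Math.*, Vol. 44, pp. 183–189, 1984.

3. Alok Aggarwal, Baruch Schieber and Takeshi Tokuyama, "Finding a minimum-weight k-link path in graphs with the concave Monge property and applications," *Discrete Comput. Geom.*, Vol. 12, pp. 263–280, 1994.

4. James A. Bucklew, "Two results on the asymptotic performance of quantizers," *IEEE Trans. Inform. Th.*, Vol. IT-30, pp. 341–348, 1984.

5. Hugh Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, Vol. 11, pp. 399–417, 1963.

6. Siegfried Graf and Harald Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Berlin: Springer, 2000.

7. Yating Liu and Gilles Pagès, "Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function," *Bernoulli*, Vol. 26, pp. 1171–1204, 2020; arXiv:1801.06148.

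8. Meena Mahajan, Prajakta Nimbhorkar and Kasturi Varadarajan, "The planar k-means problem is NP-hard," *Theoret. Comput. Sci.*, Vol. 442, pp. 13–21, 2012.

9. David Pollard, "Quantization and the method of k-means," *IEEE Trans. Inform. Th.*, Vol. IT-28, pp. 199–205, 1982.

10. Cédric Villani, *Optimal Transport: Old and New*, Berlin: Springer, 2009.

11. Xiaolin Wu, "Optimal quantization by matrix searching," *J. Algorithms*, Vol. 12, pp. 663–673, 1991.
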